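\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{On the Critical Tangential Cone Constant of a Stochastic Column-Block Bregman Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much nonlinearity the stochastic column-block nonlinear Bregman method tolerates when it is run with the penalty $\lambda\|x\|_1+\frac12\|x\|_2^2$, a fixed partition of the columns and a small relaxation parameter. The systems considered satisfy the tangential cone condition on $\R^n$, and their Jacobians have full column rank with singular values within a ratio $\kappa$. If the number of blocks is unrestricted, the critical cone constant for almost sure convergence has order $\kappa^{-2/3}$ for single columns and $\kappa^{-2}$ for blocks of two or more columns. For a fixed number, at least two, of the latter blocks it has order $\kappa^{-1}$. Below these orders the method converges linearly. Above them we construct smooth systems, depending on the relaxation parameter, on which the iterates tend to infinity with probability arbitrarily close to one.
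\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} solutions of a nonlinear system
\begin{equation}\label{eq:sys}
f(x)=0,\qquad f:\R^n\to\R^m,
\end{equation}
are sought in signal and image recovery. A standard approach is to solve
\begin{equation}\label{eq:phi}
\min_x\ \varphi(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{s.t.}\quad f(x)=0,
\end{equation}
where $\lambda\ge0$. In the analysis of iterative methods, the nonlinearity of $f$ is usually measured by the constant $\eta$ of the tangential cone condition \cite{HNS}.

Bregman iterations for linear systems were developed in \cite{Yin}, and their randomized row-action form was analyzed in \cite{SL}. Gower et al.\ \cite{GLW} extended the row-action form to nonlinear systems. Among column-action methods, Jin and Liu \cite{JL} studied randomized block coordinate descent with a convex penalty for linear problems. Jiang et al.\ \cite{Jiang} introduced the stochastic column-block gradient descent (SCBGD) method, whose step size minimizes the linearized residual along the sampled block gradient.

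Bao et al.\ \cite{Bao} combined this step size with a Bregman update and obtained the stochastic column-block nonlinear Bregman (SCBNB) method. Let $\kappa$ be the ratio of the largest to the smallest singular value of the Jacobian over the domain. Their linear convergence theorem assumes a smooth penalty, $\kappa^2<(1+\sqrt5)/2$, and upper bounds on $\eta$ and on the relaxation parameter. The theorem for the later double-block variant \cite{Bao2} also needs a smooth penalty and tightly clustered singular values. The SCBGD analysis \cite{Jiang} allows every $\kappa$, but its relaxation parameter depends on Lipschitz constants of $\nabla\|f\|_2^2$, which $\kappa$ and $\eta$ do not control. Fercoq and Bianchi \cite{FB} observed that long coordinate steps can destroy the monotonicity of the expected distance to a solution. We know of no earlier example in which SCBNB or SCBGD diverges under the cone condition.

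In this paper we find, up to constant factors, how far a theorem of the form given in \cite{Bao} can be extended for the penalty (\ref{eq:phi}), which is the one used in the experiments there. Every $\kappa$ can be allowed, but $\eta$ must then decrease as a power of $\kappa$. The exponent is $2/3$ for single columns and jumps to $2$ as soon as the blocks contain two columns. It is $1$ if the number $\tau\ge2$ of such larger blocks is held fixed. This bears on the choice of block size, a question raised at the end of both \cite{Bao} and \cite{Jiang}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla f$ for the Jacobian, $\one$ for the all-ones vector and $\Pi_N=\one\one^T/N\in\R^{N\times N}$. The columns are partitioned into $\tau$ blocks of size $q$, so $n=q\tau$. The $j$th block of a vector $g$ is $g_j$, extended by zeros when needed, and its $i$th entry is $g^{(i)}$.

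Section \ref{sec2} recalls the method and states the results. Section \ref{sec3} gives the three examples behind the divergence theorems, and Section \ref{sec4} concludes. The two longer proofs are in the appendices.

\section{Critical cone constant of the SCBNB method}\label{sec2}

Throughout, $\varphi$ is the function in (\ref{eq:phi}). It is $1$-strongly convex, and $\nabla\varphi^*$ is the entrywise soft thresholding $S_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$.

\begin{defin}
For $x^*\in\R^n$ and $x=S_\lambda(x^*)$, the Bregman distance from $x$ to $y$ is
\[
D_\varphi^{x^*}(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle\ge0 .
\]
\end{defin}

\begin{lem}[{\cite[Lemma 1]{Bao}}]\label{lem:D}
If $x=S_\lambda(x^*)$ and $x_+=S_\lambda(x^*+h)$, then
\[
D_\varphi^{x^*+h}(x_+,y)\le D_\varphi^{x^*}(x,y)+\langle h,x-y\rangle+\tfrac12\|h\|^2 .
\]
\end{lem}

For a matrix $J$ of full column rank and a residual $r$, put
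\[
\Psi_j(J,r)=\frac{\|g_j\|^2}{\|Jg_j\|^2}\,g_j,\qquad g=J^Tr,
\]
with $\Psi_j=0$ if $g_j=0$. Algorithm \ref{alg} is the SCBNB method for (\ref{eq:phi}). We take the blocks to form a partition, as the proof in \cite{Bao} does. For $\lambda=0$ the update is that of SCBGD.

\begin{algorithm}[H]
\caption{SCBNB method \cite{Bao} with the penalty (\ref{eq:phi})}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $\delta\in(0,2)$, $x_0^*\in\R^n$, $x_0=S_\lambda(x_0^*)$
\STATE \textbf{for} $k=0,1,\dots$
\STATE \hspace{0.5cm} Draw $j$ uniformly from $\{1,\dots,\tau\}$, independently of the past
\STATE \hspace{0.5cm} $x_{k+1}^*=x_k^*-\delta\,\Psi_j(\nabla f(x_k),f(x_k))$
\STATE \hspace{0.5cm} $x_{k+1}=S_\lambda(x_{k+1}^*)$
\STATE \textbf{endfor}
\end{algorithmic}
\end{algorithm}

\begin{defin}
Let $\kappa\ge1$ and $0\le\eta<1$. The class $\F(\kappa,\eta)$ consists of the $C^1$ maps $f:\R^n\to\R^m$ that have a zero $\hat x$ and satisfy, for some $\underline\sigma>0$ and all $x,y,h\in\R^n$,
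\begin{gather}
\underline\sigma\|h\|\le\|\nabla f(x)h\|\le\kappa\underline\sigma\|h\|,\label{eq:sv}\\
\|f(x)-f(y)-\nabla f(x)(x-y)\|\le\eta\|f(x)-f(y)\|.\label{eq:tcc}
\end{gather}
\end{defin}

Inequality (\ref{eq:tcc}) is the tangential cone condition in the Euclidean norm. Together with (\ref{eq:sv}) it makes $\hat x$ unique. Multiplying $f$ by a positive constant does not change the iterates.

\begin{defin}
Fix $\lambda\ge0$. The critical cone constant $\eta_*(\kappa,q,\tau)$ is the supremum of the $\eta\in[0,1)$ for which there is $\delta_0>0$ with the following property. For all $\delta\in(0,\delta_0]$, $f\in\F(\kappa,\eta)$ and $x_0^*$, Algorithm \ref{alg} converges to $\hat x$ almost surely. We also put $\eta_*(\kappa,q)=\inf_\tau\eta_*(\kappa,q,\tau)$.
\end{defin}

The next lemma shows that the cone condition acts as a relative error in a linear problem. The two lemmas after it show that such errors can be produced at will.

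\begin{lem}\label{lem:lin}
Let $f\in\F(\kappa,\eta)$ with $\eta\le1/70$. Put $J_0=\nabla f(\hat x)$, $A=(J_0^TJ_0)^{1/2}$ and $r=A(x-\hat x)$. Then $\|(\nabla f(x)-J_0)h\|\le3\eta\|Ah\|$ for all $h$, and
\[
\nabla f(x)^Tf(x)=A(r+\xi)\quad\text{with}\quad\|\xi\|\le4\eta\|r\|.
\]
Moreover $\|\xi\|=o(\|r\|)$ as $x\to\hat x$.
\end{lem}
\begin{proof}
Let $w$ be a limit point of the bounded family $f(\hat x+sh)/s$ as $s\to\infty$. Taking $y=\hat x+sh$ in (\ref{eq:tcc}) gives $\|\nabla f(x)h-w\|\le\eta\|w\|$ for every $x$, including $\hat x$. Hence $\|(\nabla f(x)-J_0)h\|\le\frac{2\eta}{1-\eta}\|Ah\|$. Next,
\[
|\langle\xi,Ah\rangle|=\big|\langle f(x),(\nabla f(x)-J_0)h\rangle+\langle f(x)-J_0(x-\hat x),J_0h\rangle\big|
\le\Big(\frac{2\eta}{1-\eta}+\eta\Big)\|f(x)\|\,\|Ah\|,
\]
and $\|f(x)\|\le\|r\|/(1-\eta)$. The last claim follows from the same identity because $f$ is $C^1$.
\end{proof}

\begin{lem}\label{lem:Z}
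Let $r\ne0$ and $\|\tilde r-r\|\le\theta\|r\|$ with $\theta\le1/2$. There is a matrix $Z$, continuous in $(r,\tilde r)$, such that $\|Z-I\|\le2\theta$ and $\Psi_j(ZJ,r)=\Psi_j(J,\tilde r)$ for all $J$ and $j$.
\end{lem}
\begin{proof}
Let $Z=\gamma U$, where $\gamma=\|r\|/\|\tilde r\|$ and $U$ is the rotation in the plane of $r$ and $\tilde r$ for which $Z\tilde r=r$ ($U=I$ if they are parallel). On this plane $Z-I$ is multiplication by a complex number of modulus $\|r-\tilde r\|/\|\tilde r\|\le2\theta$. On the orthogonal complement it is multiplication by $\gamma-1$, whose modulus is no larger. Passing from $(J,\tilde r)$ to $(ZJ,Z\tilde r)$ multiplies $g_j$ by $\gamma^2$ and the quotient in $\Psi_j$ by $\gamma^{-2}$.
\end{proof}

\begin{lem}\label{lem:int}
Let $A$ be symmetric positive definite with condition number at most $\kappa_0$. Let $S\subset\R^n\setminus\{0\}$ have finitely many points in each bounded set, and let $\|E_y\|\le\vartheta\le1/20$ for $y\in S$. For every $\hat x$ there is a $C^\infty$ map $f\in\F(2\kappa_0,3\vartheta)$ with $f(\hat x)=0$ and
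\[
f(\hat x+y)=Ay,\qquad\nabla f(\hat x+y)=(I+E_y)A\qquad(y\in S).
\]
\end{lem}
\begin{proof}
Take a smooth $\psi$ with $\psi(t)=t$ near $0$, $\psi(t)=0$ for $t\ge1$ and $|\psi'|\le1$. Then $\chi(w)=\psi(\|w\|)w/\|w\|$ is smooth and $\|\nabla\chi\|\le1$. Choose disjoint closed balls with centers $Ay$ and radii $\rho_y\le1$ that avoid $0$, and set
\[
F(w)=w+\sum_{y\in S}\rho_yE_y\,\chi\big((w-Ay)/\rho_y\big),\qquad f(x)=F(A(x-\hat x)).
\]
The sum is locally finite and $\|\nabla F-I\|\le\vartheta$. So (\ref{eq:sv}) holds with ratio $\kappa_0\frac{1+\vartheta}{1-\vartheta}$, and (\ref{eq:tcc}) holds with constant $\frac{2\vartheta}{1-\vartheta}$.
\end{proof}

\begin{thm}\label{thm1}
Let $\lambda\ge0$, $f\in\F(\kappa,\eta)$ and $0<\delta\le1/(20\kappa^3)$. Suppose that one of the following holds:
\[
\text{i) }\eta\le\frac1{70\kappa^2};\qquad
\text{ii) }\eta\le\frac1{70\kappa\sqrt\tau};\qquad
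\text{iii) }q=1\text{ and }\eta\le\frac1{70\kappa^{2/3}}.
\]
Put $c=\delta/(4\tau\kappa^2)$. Then for every $x_0^*$, almost surely $\sup_k(1-c)^{-k}\|x_k-\hat x\|^2<\infty$. If $\lambda=0$, then also $\mathbf E\|x_k-\hat x\|^2\le2\kappa^4(1-c)^k\|x_0-\hat x\|^2$.
\end{thm}

The proof is in Appendix \ref{appA}. In the next two theorems $C$ is an absolute constant, $\eta<1$, and we say that the iterates \emph{blow up} if $\liminf_k\|x_k\|^{1/k}>1$.

\begin{thm}\label{thm2}
Suppose that $q\ge2$ and $\eta\ge C\kappa^{-2}$, or that $q=1$ and $\eta\ge C\kappa^{-2/3}$. Then there are $\tau$ and $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and $\varepsilon\in(0,1)$, there is $R_0$ with the following property. Whenever $\lambda\ge0$ and $\|x_0^*-\hat x\|>R_0\lambda$, there is a $C^\infty$ map $f\in\F(\kappa,\eta)$ with zero $\hat x$ on which the iterates blow up with probability at least $1-\varepsilon$.
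\end{thm}

In particular, one may take $x_0^*=0$ and a solution with a single large nonzero entry.

\begin{thm}\label{thm3}
Suppose that $q\ge2$, $\tau\ge2$ and $\eta\ge C\kappa^{-1}$. For every $\delta\in(0,2)$, $\lambda\ge0$ and $\varepsilon\in(0,1)$, there are $x_0^*$ and a $C^\infty$ map $f\in\F(\kappa,\eta)$ on which the iterates blow up with probability at least $1-\varepsilon$.
\end{thm}

The three theorems, together with $\eta_*\le1$, give the main result.

\begin{cor}
For all $\lambda\ge0$, $\kappa\ge1$, $q\ge2$ and $\tau\ge2$,
\[
\frac1{70\kappa^{2/3}}\le\eta_*(\kappa,1)\le\frac C{\kappa^{2/3}},\qquad
\frac1{70\kappa^2}\le\eta_*(\kappa,q)\le\frac C{\kappa^2},\qquad
\frac1{70\kappa\sqrt\tau}\le\eta_*(\kappa,q,\tau)\le\frac C\kappa .
\]
\end{cor}

\begin{rem}
The maps in Theorems \ref{thm2} and \ref{thm3} depend on $\delta$, $\lambda$, $\varepsilon$ and the starting point, and we do not bound their second derivatives. They exclude guarantees stated in terms of $\kappa$ and $\eta$, as in \cite{Bao}, and are consistent with \cite{Jiang}. In \cite{Bao} the hypotheses are imposed on a bounded set. Our counterexamples satisfy (\ref{eq:sv}) and (\ref{eq:tcc}) on every such set, whereas Theorem \ref{thm1} needs them on all of $\R^n$. The constant $70$ is not optimized, and for $\kappa$ near $1$ and a smooth penalty, \cite{Bao} allows a larger $\eta$.
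\end{rem}

\begin{rem}
The obstruction comes from the block-dependent step size. Replace the quotient in $\Psi_j$ by the constant $(\kappa\underline\sigma)^{-2}$. Then Lemma \ref{lem:D} and (\ref{eq:tcc}) show that the expected Bregman distance to $\hat x$ decreases by at least $\frac{\delta}{\tau(\kappa\underline\sigma)^2}(1-\eta-\delta/2)\|f(x_k)\|^2$. This is the classical Landweber argument \cite{HNS}, and it gives convergence for all $\kappa$ and all $\eta<1$ when $\delta<2(1-\eta)$.
\end{rem}

\section{Examples of divergence}\label{sec3}

The first two examples are explicit solutions of a continuous-time model. In it, $B$ plays the role of the Gram matrix of the Jacobian, while the step sizes are computed from separate matrices $\Gamma_i$.

\begin{defin}
A $(K,\theta)$-model with block size $q$ consists of symmetric matrices $B\in\R^{\nu q\times\nu q}$ and $\Gamma_1,\dots,\Gamma_\nu\in\R^{q\times q}$ with spectra in $[1,K]$. A pair $(g,\omega)\in\R^{\nu q}\times\R^\nu$ is admissible at $y$ if
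\[
\|B^{-1/2}(g-By)\|\le\theta\|B^{1/2}y\|,\qquad\max_i|\omega_i|\le\theta .
\]
Its velocity is the vector with blocks $-(1+\omega_i)\frac{\|g_i\|^2}{g_i^T\Gamma_ig_i}g_i$ (zero if $g_i=0$). The model is \emph{unstable} if there are an unbounded $C^1$ curve $y:[0,\infty)\to\R^{\nu q}\setminus\{0\}$ and finitely many pairs, continuous in $t$ and admissible at $y(t)$, whose velocities have average $\dot y(t)$.
\end{defin}

\begin{prop}\label{prop}
If there is an unstable $(K,\theta)$-model with block size $q$ and $0<\theta\le1/300$, then the conclusion of Theorem \ref{thm2} holds for this $q$ and the class $\F(10\sqrt K,40\theta)$.
\end{prop}

The proof is in Appendix \ref{appB}. It uses the resisting oracle idea of Nemirovski and Yudin \cite{NY} and the ODE method of stochastic approximation \cite{KY}. Interpolation arguments in the spirit of Lemma \ref{lem:int} were used for a different function class in \cite{GE}.

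\begin{exm}[Blocks of two or more columns]\label{ex1}
Let $\nu\ge12$, $K=2\nu-3$ and
\[
B=\Pi_\nu\otimes\begin{pmatrix}5&8\\8&17\end{pmatrix}+K(I-\Pi_\nu)\otimes I_2,\qquad\Gamma_i=\diag(1,K).
\]
This is an unstable $(K,14/\nu)$-model.
\end{exm}

The displayed $2\times2$ matrix has eigenvalues $1$ and $21\le K$. Let every block of $y$ be $s(3,-1)$ with $s>0$. Then every block of $By$ is $7s(1,1)$, and $\|B^{1/2}y\|^2=14\nu s^2$. For $l=1,\dots,\nu$, form $g^l$ from $By$ by replacing block $l$ with $7s(-4,0)$, and take $\omega=0$. The difference $g^l-By$ lies in one block and has squared norm $1274s^2$. Therefore
\[
\|B^{-1/2}(g^l-By)\|^2\le\Big(\frac1\nu+\frac1K\Big)1274s^2\le\Big(\frac{14}\nu\Big)^2\,14\nu s^2,
\]
so each pair is admissible. Its velocity is $7s(4,0)$ in block $l$ and $-\frac{7s}{\nu-1}(1,1)$ in the other blocks. In every block the average over $l$ is $\frac{7s}\nu(3,-1)$. Thus $s=e^{7t/\nu}$ gives the required curve. For $q>2$, extend $B$ and $\Gamma_i$ by the identity and the vectors by zero.

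Here the error reverses the gradient in one block and also removes its stiff component. That block then takes a step about $K$ times longer than the others.

\begin{exm}[Single columns]\label{ex2}
Let $\ell\ge2$ and $(\Gamma_1,\dots,\Gamma_4)=(1,1,\ell^2,\ell^2)$. In the orthonormal basis $v_{1,2}=(1,\pm1,0,0)/\sqrt2$, $v_{3,4}=(0,0,1,\pm1)/\sqrt2$, define
\[
Bv_1=2v_1+\ell v_4,\qquad Bv_2=\ell^2v_2,\qquad Bv_3=v_3,\qquad Bv_4=\ell v_1+2\ell^2v_4 .
\]
For an absolute constant $C_0$, this is an unstable $(3\ell^2,\theta)$-model whenever $\theta=(C_0/\ell^2)^{1/3}\le1$.
\end{exm}

On the span of $v_1,v_4$ the matrix $B$ lies between $\diag(1,\ell^2)$ and $3\diag(1,\ell^2)$, so its spectrum is in $[1,3\ell^2]$. At $y=av_1+sv_3+(b/\ell)v_4$ with $s>0$, use the two pairs
\[
g^\pm=By\pm\ell\zeta v_2,\qquad\omega^\pm=(\pm\theta,\mp\theta,\beta,-\beta).
\]
They are admissible if $|\beta|\le\theta$ and $|\zeta|\le\theta s$, because $\|B^{1/2}y\|\ge s$. We have $By=(2a+b)v_1+sv_3+\ell(a+2b)v_4$. The average of the two velocities has no $v_2$ component, and it equals $\dot y$ exactly when
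\begin{equation}\label{eq:ode}
\dot a=-(2a+b)-\theta\ell\zeta,\qquad
\dot b=-(a+2b)-\beta s/\ell,\qquad
\ell^2\dot s=-s-\beta\ell(a+2b).
\end{equation}
Put
\[
\mu(t)=\frac{(4+\theta^2)\cos^2t-1}{\ell^2-2\sin2t},\qquad s(t)=\exp\int_0^t\mu,\qquad
\beta=\theta\cos t,\qquad b=\frac{4s\sin t}{\theta\ell}.
\]
Define $a$ by the second equation of (\ref{eq:ode}), and then $\zeta$ by the first. The third equation becomes
\[
\ell^2\dot s=-s+4\cos t\,(\dot s\sin t+s\cos t)+\theta^2s\cos^2t,
\]
which is $\dot s=\mu s$. Since $\mu$ and $\dot\mu$ are bounded by absolute constants, $a$, $\dot a$ and $b$ are $O(s/(\theta\ell))$. Hence $|\zeta|\le C_0s/(\theta\ell)^2=\theta s$ for a suitable absolute $C_0$. Finally $\mu(t)+\mu(\pi/2-t)>0$ for all $t$. So the periodic function $\mu$ has positive mean, and $s$ is unbounded.

The error enters three times here, through $\zeta$, $\pm\theta$ and $\beta$. This is the origin of the relation $\theta^3\ell^2=C_0$.

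\begin{proof}[Proof of Theorem \ref{thm2}]
Since $\eta<1$, taking $C$ large forces $\kappa$ to be large. Apply Proposition \ref{prop} to Example \ref{ex1} with $\nu=\lfloor\kappa^2/200\rfloor$, or to Example \ref{ex2} with $\ell=\kappa/20$.
\end{proof}

\begin{exm}[Four unknowns and any relaxation parameter]\label{ex3}
Let $q=\tau=2$, $K\ge200$ and $A=\Pi_4+\sqrt K(I-\Pi_4)$. Write block $j$ of $x$ as $a_j(1,1)+b_j(1,-1)$. Put $\alpha=\frac{12\delta}{K+1}$, $\beta=\frac{32\delta}{3K+1}$ and
\[
\mathcal C=\{x:\ 0<\max_ja_j\le(1+\alpha)\min_ja_j,\ \ |b_j|\le\alpha a_j\ \ (j=1,2)\}.
\]
For $x\in\mathcal C$ with $a_1\le a_2$, prescribe the gradient $g=g(x)$ by
\[
g_1=-6a_1(1,1),\qquad g_2=8a_2\big[(1,1)+\operatorname{sgn}(b_2)(1,-1)\big],
\]
where $\operatorname{sgn}0=1$. If $a_2<a_1$, exchange the roles of the blocks.
\end{exm}

\begin{proof}[Proof of Theorem \ref{thm3}]
Use Example \ref{ex3} with $K=\kappa^2/4$, $\hat x=0$ and $x_0^*=(1+\lambda)\one$, so that $x_0=\one\in\mathcal C$. For larger $q$ or $\tau$, extend $A$ by the identity and all vectors by zero. All $O$-constants below are absolute.

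Let $x\in\mathcal C$ with $a_1\le a_2$. Then $\|(I-\Pi_4)x\|=O(a_2/K)$, so $\|g-A^2x\|=O(a_2)$. The mean of the four entries of $g-A^2x$ is $\frac72(a_2-a_1)=O(a_2/K)$. It follows that $\|A^{-1}g-Ax\|=O(K^{-1/2})\|Ax\|$. Lemma \ref{lem:Z} with $\tilde r=A^{-1}g$ gives $E_x$ such that $\|E_x\|=O(1/\kappa)$ and
\[
\Psi_j((I+E_x)A,Ax)=\frac{\|g_j\|^2}{\|Ag_j\|^2}\,g_j .
\]
The two quotients are $2/(K+1)$ and $4/(3K+1)$. Subtracting $\delta\Psi_j$ from $x$ therefore has the following effect:
\[
j=1:\ \ a_1\mapsto(1+\alpha)a_1;\qquad\quad
j=2:\ \ a_2\mapsto(1-\beta)a_2,\quad b_2\mapsto b_2-\beta a_2\operatorname{sgn}b_2 .
\]
Since $1/\beta-1/\alpha=(K-5)/(96\delta)>1$, we have $(1+\alpha)(1-\beta)>1$. So both moves preserve the ratio condition in $\mathcal C$. After the second move, the new $|b_2|$ is at most $\max\{\beta,\alpha-\beta\}a_2\le\alpha(1-\beta)a_2$. Thus $\mathcal C$ is invariant. As $\alpha<1$, the four entries stay positive, so $x_k^*=x_k+\lambda\one$ and thresholding does not alter these moves.

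At each step, independently of the past, $a_1a_2$ is multiplied by $1+\alpha$ or by $1-\beta$ with probability $1/\tau$ each, and is otherwise unchanged. By the strong law of large numbers there are $c_1,c_2>0$ such that, with probability at least $1-\varepsilon$, we have $\log(a_1a_2)\ge c_1k-c_2$ at every step $k$. Let $S$ be the set of points visited by the paths with this property. Only finitely many points can be reached in $k$ steps, so each bounded set contains finitely many points of $S$. Lemma \ref{lem:int} gives $f\in\F(\kappa,O(1/\kappa))$ on which Algorithm \ref{alg} follows all these paths.
\end{proof}

\section{Conclusion}\label{sec4}

For the sparse penalty, a fixed partition and small relaxation parameters, the critical cone constant of the SCBNB method has order $\kappa^{-2/3}$ for single columns and $\kappa^{-2}$ for larger blocks. For a fixed number $\tau\ge2$ of larger blocks it has order $\kappa^{-1}$. Grouping columns therefore reduces the worst-case tolerance to nonlinearity. We have not determined the sharp joint dependence on $\kappa$ and $\tau$. The order is also open when, as in \cite{Jiang}, the block is drawn from all subsets of a given size $q\ge2$.

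\appendices
\section{Proof of Theorem \ref{thm1}}\label{appA}

Normalize $\underline\sigma=1$ and use the notation of Lemma \ref{lem:lin}. At a point $x=S_\lambda(x^*)$ put $e=x-\hat x$, $R=\|r\|\ge\|e\|$ and $g=A(r+\xi)$. The step for block $j$ is $-\delta t_jg_j$, where $t_j=\|g_j\|^2/\|\nabla f(x)g_j\|^2\in[\kappa^{-2},1]$. If $g_j=0$, compute $t_j$ from any nonzero vector in the block. Let $T$ be the diagonal matrix equal to $t_j$ on block $j$.

We need two estimates. First, $\|\xi\|\le0.06R$ and $\delta\kappa^2\le1/20$ give
\begin{equation}\label{eq:ge}
\langle g,e\rangle-\delta\|g\|^2\ge R^2/2 .
\end{equation}
Second, let $U$ be diagonal with entries in $[0,1]$, and put $Q=\langle g,Ug\rangle^{1/2}$. Then $\|AUg\|\le\kappa Q$ and
\[
\sum_j\big(\|A(e-\delta Ug_j)\|^2-R^2\big)\le-2\delta Q^2+2\delta\|\xi\|\,\|AUg\|+\delta^2\kappa^2Q^2 .
\]
Consequently
\begin{equation}\label{eq:imp}
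Q\ge\frac R{2\kappa}\ \text{ and }\ \|\xi\|\,\|AUg\|\le\frac{Q^2}4
\quad\Longrightarrow\quad\frac1\tau\sum_j\|A(e-\delta Ug_j)\|^2\le(1-c)R^2 .
\end{equation}

\emph{Step 1: a Lyapunov function.} We find a quadratic form $V$ with $\|e\|^2\le V(e)\le2\kappa^4\|e\|^2$ such that, at every $x$,
\begin{equation}\label{eq:V}
\frac1\tau\sum_jV(e-\delta t_jg_j)\le(1-c)V(e).
\end{equation}
For $\lambda=0$ this gives the bound in expectation.

In cases i) and ii), take $V(e)=\|Ae\|^2$ and $U=T$. Then $Q\ge\|g\|/\kappa\ge0.94R/\kappa$. By Lemma \ref{lem:lin},
\[
\|ATg\|\le1.05\sum_jt_j\|\nabla f(x)g_j\|=1.05\sum_j\sqrt{t_j}\,\|g_j\|\le1.05\sqrt\tau\,Q .
\]
Thus $\|\xi\|\|ATg\|\le4\eta\min\{\kappa,1.05\sqrt\tau\}RQ\le0.06RQ/\kappa\le Q^2/4$, and (\ref{eq:imp}) applies.

In case iii), let $p=\kappa^{2/3}$ and let $H$ be the diagonal part of $A^2$. Put $L=AH^{-1/2}$ and $M=LL^T$, so that $A^2/\kappa^2\preceq M\preceq\kappa^2I$. Define
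\[
V(e)=\big\langle r,\big[M^{-1}+p^2(M+pI)^{-1}\big]r\big\rangle,\qquad r=Ae .
\]
The first term equals $\langle e,He\rangle$ and the second is at most $pR^2$. Hence $\|e\|^2\le V(e)\le2\kappa^2R^2$. By Lemma \ref{lem:lin}, $T=H^{-1}(I+\Omega)$ with $\Omega$ diagonal and
\[
\|\Omega\|\le(1-3\eta)^{-2}-1\le7\eta\le\frac1{10p},\qquad\|\xi\|\le\frac R{10p}.
\]
Put $\rho=r+\xi$ and $P=M(M+pI)^{-1}$. Since $ATg=L(I+\Omega)L^T\rho$,
\[
\sum_j\big(V(e-\delta t_jg_j)-V(e)\big)=-2\delta\Lambda+\delta^2\sum_jV(t_jg_j),
\]
where
\[
\Lambda=\langle r,\rho\rangle+p^2\langle Pr,\rho\rangle+\langle e,\Omega A\rho\rangle
+p^2\langle L^T(M+pI)^{-1}r,\Omega L^T\rho\rangle .
\]
Let $X=p\|P^{1/2}r\|$ and $Y=p\|P^{1/2}\rho\|$, so $Y\le X+R/10$. The first two terms of $\Lambda$ add up to at least $0.9R^2+X^2-0.1XR$.

For the third term, split $\rho=\rho'+\rho''$ along the eigenspaces of $M$ with eigenvalues at most $1$ and greater than $1$. Since $\min\{t,1\}\le2p\,t/(t+p)$ for $t>0$,
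\[
\|A\rho\|\le\kappa\big(\|M^{1/2}\rho'\|+\|\rho''\|\big)\le2\kappa\sqrt p\,\|P^{1/2}\rho\|=2pY .
\]
So the third term has modulus at most $RY/5$. For the fourth term,
\[
\|L^T(M+pI)^{-1}r\|^2\le p^{-3}X^2,\qquad\|L^T\rho\|^2\le(\kappa^2+p)\|P^{1/2}\rho\|^2\le2pY^2,
\]
so its modulus is at most $XY/5$. Altogether
\[
\Lambda\ge0.88R^2+0.8X^2-0.32XR\ge R^2/2 .
\]
Finally, $g_j$ has at most one nonzero entry, so $V(t_jg_j)\le(1+p)H_{jj}t_j^2\|g_j\|^2\le2.2p\|g_j\|^2$. These terms sum to at most $3\kappa^3R^2$. The total change is therefore at most $-\delta R^2/2\le-\delta V(e)/(4\kappa^2)$, which is (\ref{eq:V}).

\emph{Step 2: no escape to infinity.} Put $u=x^*-\hat x$. Since $\|u-e\|\le\lambda\sqrt n$ and $V$ is quadratic, (\ref{eq:V}) gives
\[
\frac1\tau\sum_jV(u-\delta t_jg_j)-V(u)\le-cV(e)+O(\|e\|).
\]
The right side is negative outside a fixed ball. Started at any time and stopped on entering this ball, $V(u_k)$ is a nonnegative supermartingale, so it is almost surely bounded. Hence $\liminf_k\|x_k\|<\infty$ almost surely.

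\emph{Step 3: contraction near the solution.} Write
\[
S_\lambda(x^*-\delta Tg)-S_\lambda(x^*)=-\delta\Theta Tg,
\]
where $\Theta$ is diagonal with entries in $[0,1]$ and $\Theta_{ii}=1$ if $g^{(i)}=0$. Choosing block $j$ changes $e$ to $e-\delta Ug_j$ with $U=\Theta T$. Let $\mathcal I=\{i:\Theta_{ii}<1\}$. For $i\in\mathcal I$, the segment traversed by the $i$th dual entry meets $[-\lambda,\lambda]$, so $|x^{(i)}|\le\delta|g^{(i)}|$. When $R$ is small this forces $\hat x^{(i)}=0$, and then $|e^{(i)}|\le\delta|g^{(i)}|$. By (\ref{eq:ge}),
\[
\sum_{i\notin\mathcal I}g^{(i)}e^{(i)}\ge R^2/2,\qquad\text{so}\qquad
Q^2\ge\kappa^{-2}\sum_{i\notin\mathcal I}(g^{(i)})^2\ge\frac{R^2}{4\kappa^2}.
\]
For small $R$, Lemma \ref{lem:lin} also gives $\|\xi\|\le R/(8\kappa^2)$. So there is $a>0$ such that (\ref{eq:imp}) applies whenever $R^2<a$.

Start from $R_0^2\le a/2$, where $R_k$ now denotes the value of $R$ at step $k$. Stopped when $R_k^2\ge a$, the process $(1-c)^{-k}R_k^2$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1/2$ we have $R_k^2<a(1-c)^k$ for all $k$.

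\emph{Step 4: reaching this neighborhood.} By (\ref{eq:ge}), some block satisfies $\langle g_j,e\rangle-\delta\|g_j\|^2\ge R^2/(2\tau)$. By Lemma \ref{lem:D}, choosing it lowers $D_\varphi^{x^*}(x,\hat x)$ by at least $\delta R^2/(2\tau\kappa^2)$. The Bregman distance is nonnegative, and it is bounded on $\{\|x\|\le b\}$. Hence there is $N_b$ such that, from every state with $\|x\|\le b$, some sequence of at most $N_b$ blocks leads to $R^2\le a/2$.

Let $\mathcal E$ be the event $\sup_k(1-c)^{-k}R_k^2<\infty$. Whenever $\|x_k\|\le b$, the conditional probability of $\mathcal E$ given the first $k$ steps is at least $\tau^{-N_b}/2$. By L\'evy's zero--one law, $\mathcal E$ holds almost surely on the event that $\|x_k\|\le b$ infinitely often. By Step 2, the union of these events over $b\in\mathbb N$ has probability one. \qed

\section{Proof of Proposition \ref{prop}}\label{appB}

For a positive definite matrix $A$, consider the control system
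\begin{equation}\label{eq:ctl}
\dot u=v(u,E):=-\sum_j\Psi_j((I+E)A,Au),\qquad\|E(t)\|\le12\theta .
\end{equation}
The map $h\mapsto\|h\|^2h/\|Jh\|^2$ is homogeneous of degree one and smooth away from $0$. So each summand $\psi(u,E)$ in (\ref{eq:ctl}) is homogeneous in $u$ and satisfies
\begin{equation}\label{eq:lip}
\|\psi(u,E)-\psi(\tilde u,\tilde E)\|=O\big(\|u-\tilde u\|+\|u\|\,\|E-\tilde E\|\big)\qquad(\|E\|,\|\tilde E\|\le1/2).
\end{equation}
Steps 1 and 2 construct $A$ so that every nonzero state of (\ref{eq:ctl}) can be made to grow. Steps 3 and 4 transfer this growth to Algorithm \ref{alg}.

\emph{Step 1: realizing the model.} Take an integer $N\ge2K$, and let $B_{ii}$ be the diagonal blocks of $B$. For $\max_i|\omega_i|\le\theta$ put
\[
P_\omega=\diag_i\frac{N\Gamma_i/(1+\omega_i)-B_{ii}}{N-1},\qquad
G_\omega=\Pi_N\otimes B+(I-\Pi_N)\otimes P_\omega .
\]
The $q\times q$ diagonal blocks of $G_\omega$ are exactly the matrices $\Gamma_i/(1+\omega_i)$. Let $\Gamma=\diag_i\Gamma_i$. From $B_{ii}\preceq\frac N2\Gamma_i$ we get $\Gamma/2\preceq P_0\preceq2\Gamma$ and $\pm(P_\omega-P_0)\preceq8\theta P_0$. So $G_0$ has spectrum in $[1/2,2K]$. Define
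\[
A_1=G_0^{1/2},\qquad W_\omega=(A_1^{-1}G_\omega A_1^{-1})^{1/2}.
\]
Then $\|W_\omega-I\|\le8\theta$, and $W_\omega$ fixes every vector of the form $\one\otimes w$.

Let $(g,\omega)$ be admissible at $y\neq0$. Apply Lemma \ref{lem:Z} to $r=A_1(\one\otimes y)=\one\otimes B^{1/2}y$ and $\tilde r=\one\otimes B^{-1/2}g$, and put $E=ZW_\omega-I$. Then $\|E\|\le12\theta$. The matrix $J=W_\omega A_1$ satisfies $J^T\tilde r=\one\otimes g$ and $J^TJ=G_\omega$. So, for the matrix $A_1$, the vector $v(\one\otimes y,E)$ consists of $N$ copies of the velocity of $(g,\omega)$.

Now let $y(t)$ be the unbounded curve of the model. By the above and homogeneity, for every $\gamma>0$ the curve $\gamma\,\one\otimes y(t)$ solves $\dot u=\frac1d\sum_{l=1}^dv(u,E_l(t))$ for some continuous controls $E_1,\dots,E_d$. Cycle through these controls, using each for a time $h$. As $h\to0$, the resulting solution of (\ref{eq:ctl}) converges to that curve uniformly on bounded intervals, by (\ref{eq:lip}) and Gronwall's inequality. Thus $\gamma\,\one\otimes y(0)$ can be steered to arbitrarily large norm.

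\emph{Step 2: growth from every direction.} Add two blocks by setting $A=A_1\oplus A_2$, where $A_2$ is positive definite and
\[
A_2^2=\frac12\begin{pmatrix}9K+1&9K-1\\9K-1&9K+1\end{pmatrix}\otimes I_q .
\]
Then $\tau=N\nu+2$, and the condition number of $A$ is at most $\sqrt{18K}\le5\sqrt K$. Write $u=(u',u'')$, put $\mu=2/(9K+1)$, and let $w$ be a unit vector with $A_2w=w$. By Lemma \ref{lem:Z}, a control can replace the residual $Au$ by any $\tilde r=(\tilde r',\tilde r'')$ within distance $\theta\|Au\|$, and then $\dot u''=-\mu A_2\tilde r''$. From any $u\ne0$ proceed as follows.

a) If $\langle w,u''\rangle=0$, use $\tilde r=Au+\theta\|Au\|(0,w)$ for a short time. This makes $\langle w,u''\rangle\ne0$.

b) Use $E=0$. Then $\langle w,u''\rangle$ decays exactly like $e^{-\mu t}$, while
\[
\frac{d}{dt}\|A_1u'\|^2\le-\frac1K\|G_0u'\|^2\le-\frac1{2K}\|A_1u'\|^2 .
\]
Since $\mu<1/(4K)$, waiting makes $\|u'\|/\|u''\|$ as small as we wish.

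c) In one unit of time, move $u'$ with constant velocity $z$ to $\gamma\,\one\otimes y(0)$. To do so take $\tilde r=(A_1^{-1}g,A_2u'')$, where $g_j=-\|A_1z_j\|^2z_j/\|z_j\|^2$ (zero if $z_j=0$). We have $\|g\|\le2K\|z\|$, and during this time $\|u''\|$ decreases by a factor of at most $e^2$. So $\|\tilde r-Au\|\le\theta\|Au\|$ holds if $\|u'\|$ and $\gamma$ are small compared with $\|u''\|$.

d) Apply the controls of Step 1 to the first component, extended by zero to the second.

In this way every unit vector is steered to norm greater than $8$. By (\ref{eq:lip}), we may take the control piecewise constant, and it also works for nearby initial points. By compactness of the sphere and homogeneity, there is a finite family of piecewise constant controls, each on a bounded interval $[0,t_*]$, such that every $u\ne0$ has its norm multiplied by more than $8$ under one of them. From now on, $O$-constants and $C_1,c_1>0$ depend only on $A$, the partition and this family, and $\delta$ is small in terms of them and $\theta$.

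\emph{Step 3: a tree of iterates.} A node is a finite sequence of block choices. It carries a dual iterate $x^*$ and the vectors $u=x^*-\hat x$ and $e=S_\lambda(x^*)-\hat x$. The root carries $x_0^*$. We process the nodes one at a time in order of length. To each we assign a matrix $J$, and its $j$th child carries $x^*-\delta\Psi_j(J,Ae)$.

Each branch is divided into epochs $i=0,1,\dots$. If $\|u\|<\varepsilon2^i\|u_0\|$ at the start of epoch $i$, the branch is terminated. Otherwise choose a control $E(\cdot)$ on $[0,t_*]$ from the family for this $u$. The epoch lasts $\lceil t_*\tau/\delta\rceil$ steps, and at its $k$th step, counted from zero, we use
\begin{equation}\label{eq:J}
J=\big(I+E(k\delta/\tau)\big)A+O(\delta).
\end{equation}
As long as $\lambda\sqrt n\le\|u\|$, a step changes $u$ by $O(\delta\|u\|)$. Within an epoch, $\|u\|$ then stays within a factor $C_1$ of its initial value. Put $R_0=C_1\sqrt n/(\varepsilon\delta^4)$. By induction, every node that is not terminal satisfies
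\begin{equation}\label{eq:close}
\|e-u\|\le\lambda\sqrt n\le\delta^4\|u\| .
\end{equation}

We choose the $O(\delta)$ term in (\ref{eq:J}) so that distinct nodes have distinct $e$. Let $J_1=(I+E(k\delta/\tau))A$ and $r=Ae$. Pick a vector $z$ whose blocks have norm one and satisfy $\langle z_j,(J_1^Tr)_j\rangle\ge0$, and put $J_2=J_1+\delta rz^T/\|r\|$. Every block of $J_2^Tr$ has norm at least $\delta\|r\|$. So each step $\delta\Psi_j(J_2,r)$ has an entry of modulus at least $c_1\delta^2\|u\|$.

Now let $J=J_2/s$ with $s\in[1,1+\delta]$. This multiplies all the steps by $s$. By (\ref{eq:close}), the selected dual entry of child $j$ lies in $[-\lambda,\lambda]$ only for $s$ in an interval of length $O(\delta^2)$. Outside this interval the corresponding primal entry is an injective function of $s$. For small $\delta$, the $\tau$ intervals leave infinitely many values of $s$. Only finitely many nodes have been created so far, so we can choose $s$ such that no child repeats an earlier value of $e$. The children also differ from one another, since they differ from their parent in different blocks.

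\emph{Step 4: most branches survive.} Follow a random branch. By (\ref{eq:lip}), (\ref{eq:J}) and (\ref{eq:close}), within an epoch
\[
u_{k+1}=u_k+\frac\delta\tau\,v\big(u_k,E(k\delta/\tau)\big)+\zeta_k+O(\delta^2\|u_k\|),
\]
where the $\zeta_k$ are martingale differences of size $O(\delta\|u_k\|)$. Let $\varrho_i$ be the value of $\|u\|$ at the start of epoch $i$. The epoch has $O(1/\delta)$ steps, so by Doob's inequality the largest partial sum of the $\zeta_k$ has conditional second moment $O(\delta\varrho_i^2)$. The Euler scheme for (\ref{eq:ctl}) with a piecewise constant control has error $O(\delta\varrho_i)$. By the discrete Gronwall inequality, the end of the epoch differs from the end of the exact solution by a vector with conditional second moment $O(\delta\varrho_i^2)$.

Hence $\varrho_{i+1}\ge4\varrho_i$ with conditional probability $1-O(\delta)$, and $\varrho_{i+1}\ge\varrho_i/C_1$ always. For small $\delta$ this gives
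\[
\mathbf E\big[\varrho_{i+1}^{-1}\mid\text{first $i$ epochs}\big]\le\big(\tfrac14+O(\delta)\big)\varrho_i^{-1}\le\tfrac12\varrho_i^{-1}.
\]
So $2^i/\varrho_i$, stopped at termination, is a nonnegative supermartingale. By the maximal inequality, the branch is terminated with probability at most $\varepsilon$.

Every node of length $k$ that is not terminal satisfies $\|e\|\ge c_1\varepsilon2^{c_1\delta k}\|u_0\|$, after decreasing $c_1$ if necessary. The set $S$ of these values of $e$ therefore avoids $0$ and has finitely many points in each bounded set. Each point of $S$ belongs to one node, whose matrix has the form $(I+E_e)A$ with $\|E_e\|\le13\theta\le1/20$. Lemma \ref{lem:int} gives a smooth $f\in\F(10\sqrt K,40\theta)$ with zero $\hat x$ that has these residuals and Jacobians. On this $f$, Algorithm \ref{alg} follows the tree until termination, and it blows up on every branch that is never terminated. \qed

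\end{document}
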